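# Exactness of the projected resolvent for mixed variational inequalities: a classification for analytic convex functions in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermixed method for mixed variational inequalities handles a convex function $f$ by its resolvent and the constraint set $C$ by a subsequent projection. We determine all pairs $(C,f)$ for which these two steps together give the resolvent of the constrained problem, assuming that the space is finite dimensional and that $f$ is real analytic on the whole space. No regularity is required of the closed convex set $C$. Up to a translation and an affine term, the pairs are the orthogonal products of trivial constraints, multiples of the squared norm, and separable functions on boxes lifted along an isoparametric foliation. Characterizations of Euclidean balls and of irreducible symmetric cones follow. The list also contains pairs built from inhomogeneous isoparametric hypersurfaces. In the same setting, we show that the intermixed method is correct for all admissible operators exactly when both of its pairs are on the list.

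**Keywords:** Mixed variational inequality; Intermixed algorithm; Proximal mapping of a sum; Isoparametric submanifold; Symmetric cone

## 1 Introduction

Throughout the paper, $H$ is a finite-dimensional real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $f:H\to\mathbb R$ is convex. We write $P_C$, $N_C$ and $\delta_C$ for the metric projection, normal cone and indicator function of $C$, and $J_h=(I+\partial h)^{-1}$ for the resolvent of a proper lower semicontinuous convex function $h$. For $A:C\to H$, the *mixed variational inequality* asks for $x^*\in C$ with

$$\langle y-x^*,Ax^*\rangle+f(y)-f(x^*)\ge0,\quad\forall y\in C.\tag{1.1}$$

Its solution set is written $VI(C,A,f)$.

In 2023, Khuangsatung and Kangtunyakarn [1] adapted the intermixed algorithm of Yao, Kang and Li [2] to combinations of such problems. With $K_i=J_{\gamma_if_i}(I-\gamma_i(a_iA_i+(1-a_i)B_i))$ and $S_i=b_iI+(1-b_i)T_i$, their iteration is

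$$\begin{cases}x_{n+1}=(1-\beta_n)S_1x_n+\beta_nP_C(\alpha_ng_1(y_n)+(1-\alpha_n)K_1x_n),\\ y_{n+1}=(1-\beta_n)S_2y_n+\beta_nP_C(\alpha_ng_2(x_n)+(1-\alpha_n)K_2y_n).\end{cases}\tag{1.2}$$

The resolvent in $K_i$ does not involve $C$. For this reason the identity $\operatorname{Fix}(J_{\gamma f}(I-\gamma A))=VI(C,A,f)$ of [1, Lemma 2.6] can fail when the constraint is active. In [1, Example 5.1], for instance, the solution is $1$ but $K_1(1)=1/2$. The iteration nevertheless finds the solution there, because

$$P_CJ_{\gamma f}=J_{\gamma f+\delta_C}.\tag{1.3}$$

This identity holds in that example since $C$ is an interval, and in [1, Example 5.2] since $f$ is a multiple of the squared norm. Without it, (1.2) can converge to a point that is not a solution (Example 5.1 below).

Several sufficient conditions for (1.3) are known. Chaux, Pesquet and Pustelnik [3] treated separable functions on boxes. In 2013, Yu [4] began a systematic study of the identity $J_hJ_f=J_{h+f}$. He showed that it follows from $\partial f(x)\subseteq\partial f(J_hx)$ for all $x$, and he characterized radial functions by the property of decomposing with every positively homogeneous function. Pustelnik and Condat [5] found further cases. Adly, Bourdin and Caubet [6] obtained a general decomposition in which $J_f$ is replaced by an implicitly defined operator. Separable examples can also be lifted to matrix spaces and beyond by the transfer principle of Lewis [7] and its extensions [8–10]. To our knowledge, no earlier work lists the individual pairs $(C,f)$ that satisfy (1.3).

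**Question.** Apart from the two situations used in the experiments of [1], which pairs $(C,f)$ make the method (1.2) correct?

We answer this completely for real analytic $f$ (Theorem 3.1). After trivial and quadratic factors are removed, (1.3) forces the space to carry a spectral decomposition in which $C$ is a box and $f$ is separable. No symmetry is assumed: the decomposition is constructed from the Hessian of $f$. It need not come from a group action, and the inhomogeneous hypersurfaces of Ferus, Karcher and Münzner [11] do occur.

Section 2 contains the background and the tools. The classification and its consequences for convex bodies and cones are proved in Sect. 3. Section 4 applies it to (1.2) and to constrained minimization, and Sect. 5 gives examples.

## 2 Preliminary

We use standard convex analysis as in [12]. "Analytic" means real analytic, and $D_v$ denotes differentiation along $v$.

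**Definition 2.1** The pair $(C,f)$ is *exact* if (1.3) holds for every $\gamma>0$. The *orthogonal product* of pairs $(C_j,f_j)$ in spaces $H_j$ is the pair $(\prod_jC_j,\sum_jf_j(x_j))$ in $\bigoplus_jH_j$. We call $f$ *isotropic* if it is the sum of $\frac c2\|\cdot\|^2$ and an affine function for some $c\ge0$.

An orthogonal product is exact if and only if each factor is.

**Lemma 2.2** *For a convex function $f$ of class $C^2$, the following are equivalent:*

(i) *$(C,f)$ is exact;*

(ii) *(1.3) holds for one $\gamma>0$;*

(iii) *$\nabla f(x)-\nabla f(P_Cx)\in N_C(P_Cx)$ for all $x\in H$;*

(iv) *$\nabla^2f(x)$ commutes with $DP_C(x)$ wherever $P_C$ is differentiable.*

*Proof* The map $G=I+\gamma\nabla f$ is a $C^1$ diffeomorphism with inverse $J_{\gamma f}$. At the point $Gx$, identity (1.3) says that $Gx-G(P_Cx)\in N_C(P_Cx)$. This follows from (iii), and it gives (iii) when we divide by $\gamma$ and let $\gamma\to\infty$. Hence (i) and (iii) are equivalent, and they imply (ii).

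Each resolvent $J_h$ is the gradient of a convex function, so its derivative is symmetric and positive semidefinite wherever it exists. If $P_C$ is differentiable at $x$, then

$$D(P_CJ_{\gamma f})(Gx)=DP_C(x)\,(I+\gamma\nabla^2f(x))^{-1}.\tag{2.1}$$

Under (ii) this product of symmetric operators is symmetric, which gives (iv).

Assume (iv) and fix $\gamma$. By (2.1), the Lipschitz map $P_CJ_{\gamma f}$ has a symmetric positive semidefinite derivative almost everywhere. It is therefore $\nabla h$ for a convex function $h$. Its range is $C$, so $\operatorname{dom}h^*\subseteq C$. For $y\in C$ we have $\nabla h(Gy)=y$, that is, $Gy\in\partial h^*(y)$. Integration along segments of $C$ gives $h^*=\frac12\|\cdot\|^2+\gamma f+\delta_C$ up to a constant. This is (1.3). □

By (iii), exactness is unchanged when an affine function is added to $f$, or when $C$ and $f$ are translated together.

A connected submanifold of a Euclidean space is *isoparametric* if its normal bundle is flat and its shape operators along locally parallel normal fields have constant eigenvalues. A single point is allowed. We need the following results of Terng.

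**Proposition 2.3** ([13, 14], [15, Chap. 6])

(a) *After a translation, a sufficiently small piece of an isoparametric submanifold of $H$ is an open subset of $M\times Z$. Here $H=X\oplus Z$ orthogonally, and $M$ is a compact isoparametric submanifold of $X$ contained in a sphere about $0$.*

(b) *Such an $M$ is analytic and has a global parallel orthonormal normal frame $e_1,\dots,e_r$ in $X$. Put*

$$\Phi(p,s)=\sum_{i=1}^rs_ie_i(p),\qquad M_s=\Phi(M\times\{s\})\qquad(p\in M,\ s\in\mathbb R^r).$$

*The sets $M_s$ cover $X$, and $M$ is one of them. There is a finite reflection group $W\subseteq O(r)$ such that $M_s=M_{s'}$ if $s'\in Ws$, and $M_s\cap M_{s'}=\emptyset$ otherwise. If $s$ lies on no mirror of $W$, then $\Phi$ is a local diffeomorphism at $(p,s)$, and $M_s$ is a submanifold whose normal space at $\Phi(p,s)$ is spanned by the $e_i(p)$.*

(c) *If $W$ is a product of reflection groups acting on complementary orthogonal subspaces of $\mathbb R^r$, then $X$ and $M$ split correspondingly as orthogonal products.*

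We call $s$, and also $\Phi(p,s)$, *regular* if $s$ lies on no mirror. For a model, let $M$ consist of the symmetric matrices with prescribed distinct eigenvalues. Then the $e_i(p)$ are the eigenprojections of $p$, and $W$ permutes the eigenvalues.

**Definition 2.4** In Proposition 2.3(b), suppose that the frame is such that $W$ consists of signed permutation matrices. Let $\mathcal B\subseteq\mathbb R^r$ be a product of nonempty closed intervals, and let $F(s)=\sum_i\phi_i(s_i)$ with $\phi_i:\mathbb R\to\mathbb R$ convex. If $\mathcal B$ and $F$ are $W$-invariant, then

$$C=\Phi(M\times\mathcal B),\qquad f(\Phi(p,s))=F(s)$$

define a *spectral pair* in $X$.

The next lemma is the transfer argument of [7] in this setting; compare [8–10].

**Lemma 2.5** *In a spectral pair, $C$ is closed and convex, $f$ is convex, and $(C,f)$ is exact.*

*Proof* For $x=\Phi(p,s)$ we claim that

$$\operatorname{dist}(x,M_{s'})=\min_{w\in W}\|s-ws'\|.\tag{2.2}$$

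The points $\Phi(p,ws')$ give "$\le$". If $s'$ is regular and $\Phi(q,s')$ is nearest to $x$ in $M_{s'}$, then $x-\Phi(q,s')$ is normal to $M_{s'}$. Hence $x=\Phi(q,s'')$ for some $s''\in Ws$, which gives "$\ge$". Continuity covers the remaining $s'$.

Let $h$ be a $W$-invariant proper lower semicontinuous convex function on $\mathbb R^r$, and set $\widehat h(\Phi(p,s))=h(s)$. Since $\|\Phi(p,s)\|=\|s\|$, (2.2) gives $\max_{y\in M_{s'}}\langle x,y\rangle=\max_w\langle s,ws'\rangle$. Thus $(\widehat h)^*=\widehat{h^*}$. Applying this twice shows that $\widehat h$ is convex and lower semicontinuous. Formula (2.2) also gives

$$J_{\widehat h}(\Phi(p,s))=\Phi(p,J_hs).$$

Taking $h=\delta_{\mathcal B}$, $\gamma F$ and $\gamma F+\delta_{\mathcal B}$ reduces (1.3) to dimension one. There, the minimizer of a strongly convex function over an interval is the projection of its minimizer over $\mathbb R$. □

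For the rest of this section, $f$ is convex and analytic on $H$, and $Q=\nabla^2f$. Let $H_0$ be the set where $Q$ has its largest number of distinct eigenvalues. Its complement is the zero set of a nonzero analytic function, so it is closed and null. Locally on $H_0$ the eigenvalues form analytic *branches* of constant multiplicity, with analytic eigenprojections. The same holds for any analytic field of symmetric operators on a connected open set.

If $u$ is analytic and $v$ is an analytic unit vector field with $(\nabla^2u)v=\mu v$, then $\nabla\mu=D^3u[v,v,\cdot]$. Differentiating the eigenvalue equation along $v$ therefore gives

$$\nabla\mu=(\mu I-\nabla^2u)D_vv+(D_v\mu)v.\tag{2.3}$$

This is a standard identity for Codazzi tensors; see [16, Chap. 16].

**Definition 2.6** An *axial coordinate* of $f$ is an analytic function $t$ on a connected open set $U$ whose gradient $e=\nabla t$ satisfies $\|e\|=1$ and $Qe=\psi(t)e$ for a nonconstant analytic function $\psi$.

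Since $(\nabla^2t)e=0$, the integral curves of $e$ are straight, and $t(x+se(x))=t(x)+s$ for small $s$. For fixed $x$, the function $s\mapsto\langle Q(x+se(x))e(x),e(x)\rangle$ extends $\psi$ analytically to $\mathbb R$. By analyticity along lines,

$$Q(x+se(x))e(x)=\psi(t(x)+s)e(x),\quad\forall x\in U,\ s\in\mathbb R.\tag{2.4}$$

**Lemma 2.7** (a) *Let $\lambda$ be an eigenvalue branch of $Q$ near a point of $H_0$, with $\nabla\lambda\ne0$ and $Q\nabla\lambda=\lambda\nabla\lambda$. Then $\lambda$ is simple, and $\nabla\lambda/\|\nabla\lambda\|$ is locally the gradient of an axial coordinate.*

(b) *For an axial coordinate on $U$, the eigenvalue $\psi(t)$ is simple on a dense open subset of $U$. The gradients of two axial coordinates on $U$ are either everywhere orthogonal or equal up to sign.*

*Proof* (a) Apply (2.3) to $f$ and any unit field $v$ in the $\lambda$-eigenspace. The first term on the right is orthogonal to this eigenspace, whereas $\nabla\lambda$ lies in it. Hence $\nabla\lambda=(D_v\lambda)v$ and $(\lambda I-Q)D_vv=0$. Since $v$ is arbitrary, the eigenspace is a line. Since $D_vv\perp v$, we get $D_vv=0$.

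Take $v=\nabla\lambda/\|\nabla\lambda\|$, and let $\Pi$ be the projection onto $v^\perp$. The operator $Dv=\Pi\nabla^2\lambda/\|\nabla\lambda\|$ annihilates $v$, so it equals $\Pi(\nabla^2\lambda)\Pi/\|\nabla\lambda\|$ and is symmetric. Thus locally $v=\nabla t$, and $\lambda$ is a nonconstant analytic function of $t$.

(b) Part (a) applies to $\psi(t)$ at the points of $U\cap H_0$ where $\psi'(t)\ne0$. So the inner product of the two gradients lies in $\{0,1,-1\}$ on a dense set. By continuity it is constant. □

The next lemma is the key step. It uses the regularity of $f$ at the focal points of the level sets of $t$.

**Lemma 2.8** *Let $t$ be an axial coordinate on $U$ and let $L=\nabla^2t$. Then $L$ commutes with $Q$. Near each point of a dense open subset of $U$, the eigenvalues of $L$ are analytic, and each is either identically zero or of the form $1/(t-\rho)$. Here $\rho$ is constant, or $\nabla\rho$ is parallel to the gradient of an axial coordinate.*

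*Proof* Let $\chi'=\psi$, and define the analytic function

$$\Delta(a,b)=\frac{\chi(a)-\chi(b)}{a-b}=\int_0^1\psi(b+\tau(a-b))\,d\tau.$$

Integrating (2.4), we obtain

$$\nabla f(x+se(x))=\nabla f(x)+[\chi(t(x)+s)-\chi(t(x))]e(x).$$

Let $Lv=kv$ with $k\ne0$. Then $v\perp e$, and differentiation along $v$ with $s$ fixed gives

$$(1+sk)Q(x+se)v=Q(x)v+k[\chi(t+s)-\chi(t)]v.$$

Put $\rho=t-1/k$. The choice $s=-1/k$ shows that $Q(x)v=\Delta(t,\rho)v$. Substituting this back, we find

$$Q(x+se)v=\Delta(t+s,\rho)v,\quad\forall s\in\mathbb R.\tag{2.5}$$

In particular, $Q(x)$ is scalar on each eigenspace of $L$ with nonzero eigenvalue. Being symmetric, it commutes with $L$.

Every open subset of $U$ contains a ball in $H_0$ on which the eigenvalues of $L$ are analytic, have constant multiplicities, and vanish either everywhere or nowhere. We work on such a ball, with $v$ a local unit eigenvector field for $k\neq0$.

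First, we show that $L\nabla\rho=0$. Let $w$ be a unit eigenvector field of $L$ with eigenvalue $k'\ne0$, and put $\rho'=t-1/k'$. Take the inner product of (2.5) with $v$ and differentiate along $w$. The terms containing $D_wv$ vanish, because $v$ is a unit eigenvector of $Q(x+se)$. Hence

$$(1+sk')D^3f(x+se)[w,v,v]=\partial_2\Delta(t+s,\rho)\,D_w\rho.$$

At $s=-1/k'$ this becomes

$$\partial_2\Delta(\rho',\rho)\,D_w\rho=0.\tag{2.6}$$

If $k'=k$, then (2.6) reads $\psi'(\rho)D_w\rho=0$. Since $\psi'$ vanishes on no interval, $D_w\rho=0$.

If $k'\ne k$, the case just treated shows that $\rho'$ has a constant value $a$ along an integral curve of $w$. Were $D_w\rho$ nonzero at a point of that curve, (2.6) would make $\Delta(a,\cdot)$ constant on an interval. Then $\chi$ would be affine and $\psi$ constant, which is excluded. Thus $\nabla\rho$ is orthogonal to the range of $L$, as claimed.

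Next, we show that $Q\nabla\rho=\psi(\rho)\nabla\rho$. Put $\mu=\Delta(t,\rho)=k(\chi(t)-\chi(\rho))$. Direct differentiation gives

$$\nabla k=k^2(\nabla\rho-e),\qquad\nabla\mu=k(\mu-\psi(\rho))\nabla\rho+k(\psi(t)-\mu)e.\tag{2.7}$$

Both vectors lie in $\ker L$, so $D_vk=D_v\mu=0$. Identity (2.3) for $t$ now gives $D_vv=k(\nabla\rho-e)+v'$ with $Lv'=kv'$. Since $Qv'=\mu v'$, identity (2.3) for $f$ gives

$$\nabla\mu=k(\mu I-Q)\nabla\rho+k(\psi(t)-\mu)e.$$

Comparison with (2.7) proves the claim.

If $\rho$ is not constant, then $\lambda=\psi(\rho)$ has nonzero gradient on a dense open subset of the ball, and Lemma 2.7(a) applies there. □

**Lemma 2.9** *Suppose that $f$ has an axial coordinate. After a translation and the subtraction of a linear function, there are $H=X\oplus Z$, $M$ and $e_1,\dots,e_r$ as in Proposition 2.3, and nonconstant analytic functions $\psi_i$ on $\mathbb R$, with the following properties.*

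(i) *$Q(\Phi(p,s)+z)e_i(p)=\psi_i(s_i)e_i(p)$ for all $p\in M$, $s\in\mathbb R^r$ and $z\in Z$.*

(ii) *$f(\Phi(p,s)+z)=\sum_i\phi_i(s_i)+f(z)$ with $\phi_i''=\psi_i$, and $W$ consists of signed permutation matrices.*

(iii) *If $s$ is regular, the gradients at $\Phi(p,s)+z$ of the axial coordinates defined near that point are exactly the vectors $\pm e_i(p)$.*

*Proof* Choose axial coordinates $t_1,\dots,t_r$ with pairwise orthogonal gradients $e_i$ on a common open set, with $r$ as large as possible over all open subsets of $H$. Write $L_i=\nabla^2t_i$ and $Qe_i=\psi_i(t_i)e_i$. Shrink the set so that every $\psi_i(t_i)$ is simple and Lemma 2.8 applies throughout to every $t_i$.

Since $L_i$ commutes with $Q$, the vector $L_ie_j$ is a multiple of $e_j$. Differentiating $\langle e_i,e_j\rangle$ along $e_j$ gives $\langle L_ie_j,e_j\rangle=-\langle e_i,L_je_j\rangle=0$. Therefore

$$L_ie_j=0\quad\text{for all }i,j.\tag{2.8}$$

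Let $\Lambda$ be a small connected piece of a level set of $(t_1,\dots,t_r)$. By (2.8), the $e_i$ form a parallel normal frame of $\Lambda$, with shape operators $-L_i|_{T\Lambda}$.

By maximality and Lemma 2.7(b), the gradient of any further axial coordinate is one of the $\pm e_j$. Hence every function $\rho$ in Lemma 2.8 is constant on $\Lambda$, and so are the eigenvalues of each $L_i$. The shape operators commute because the normal bundle is flat. The eigenvalues of any fixed linear combination of them therefore lie in a finite set, and so they are constant too. Thus $\Lambda$ is isoparametric.

By Proposition 2.3, we may assume that $\Lambda$ is open in $M\times Z$ and extend its frame to $M$. The position vector of $M$ is a parallel normal field, so $p=\Phi(p,s^0)$ for a fixed $s^0$. Add constants to the $t_i$ so that $t_i=s_i^0$ on $\Lambda$. By (2.8), we have $t_i=s_i$ and $\nabla t_i=e_i(p)$ at $\Phi(p,s)+z$, for $p+z\in\Lambda$ and $s$ near $s^0$. So (i) holds on an open subset of the connected analytic manifold $M\times\mathbb R^r\times Z$, and hence everywhere.

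The vectors $e_i(p)$ span $X$. By (i) with $s=0$, the operator $Q(z)$ preserves $X$ and $Z$. Consequently the $X$-component $b$ of $\nabla f(z)$ does not depend on $z\in Z$. Subtract $\langle b,\cdot\rangle$ from $f$. Taylor's formula on the segment from $z$ to $\Phi(p,s)+z$ then gives the formula in (ii), with $\phi_i(0)=\phi_i'(0)=0$.

It follows that $F(s)=\sum_i\phi_i(s_i)$ is $W$-invariant. So $\nabla^2F(ws)\,w=w\,\nabla^2F(s)$ for $w\in W$. Choose $s$ with the numbers $\psi_i(s_i)$ distinct. The columns of $w$ are then unit eigenvectors of a diagonal matrix with distinct entries, so $w$ is a signed permutation matrix.

Finally, for regular $s$ the map $(p,s,z)\mapsto\Phi(p,s)+z$ has an analytic local inverse. Its components $s_i$ have gradients $e_i(p)$, so the functions $\pm s_i$ are axial coordinates by (i). Maximality of $r$ and Lemma 2.7(b) give (iii). □

So far the set $C$ has played no role. The last lemma extracts axial coordinates from its boundary, which need not be smooth. For $c\in\mathbb R$, put

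$$E_c=\{v\in H:Q(x)v=cv\text{ for all }x\in H\}.$$

**Lemma 2.10** *Let $(C,f)$ be exact with $\operatorname{int}C\ne\emptyset$, and let $\mathcal N\subseteq H$ be a null set. There is a dense set of points $y\in\partial C$ that have a unique outer unit normal $\nu$ and satisfy one of the following:*

(a) *$\nu\in E_c$ for some $c$;*

(b) *$\nu=\nabla t(y+d\nu)$ for an axial coordinate $t$ and some $d>0$ with $y+d\nu\notin\mathcal N$.*

*Proof* Outside $C$, let $d(x)=\operatorname{dist}(x,C)$ and $\nu(x)=\nabla d(x)=(x-P_Cx)/d(x)$. The field $\nu$ is locally Lipschitz. Let $S$ be the Borel set of those $x\notin C$ for which $N_C(P_Cx)$ is a ray. Differentiating Lemma 2.2(iii) along that ray shows that $\nu(x)$ is an eigenvector of $Q(x)$ for every $x\in S$.

We claim that, for almost every $x\in S$, the vector $\nu(x)$ lies in some $E_c$ or is the gradient at $x$ of an axial coordinate. Cover $H_0\setminus C$ by countably many balls carrying analytic eigenvalue branches. For a branch $\lambda$ on one ball, let $S_\lambda$ be the part of $S$ in that ball where $Q\nu=\lambda\nu$. We may assume that $S_\lambda$ has positive measure.

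Let $S'$ consist of the points of $S_\lambda$ that are density points of it and at which $L=D\nu$ exists. Then $S'$ has full measure in $S_\lambda$. Moreover, a map that vanishes on $S'$ has derivative zero at each point of $S'$ where it is differentiable.

*Case 1: $\lambda$ is not constant.* On $S'$ we have $DP_C=I-\nu\nu^{\mathsf T}-d(x)L$, so the symmetric operator $L$ commutes with $Q$ by Lemma 2.2(iv). Differentiating $Q\nu-\lambda\nu$ gives

$$D^3f[\nu,\cdot,\cdot]+(Q-\lambda I)L=\nu(\nabla\lambda)^{\mathsf T}.$$

The left side is symmetric, so $\nabla\lambda$ is parallel to $\nu$ on $S'$. The analytic identity $Q\nabla\lambda=\lambda\nabla\lambda$ thus holds on a set of positive measure, and hence on the ball. Since $\nabla\lambda\ne0$ almost everywhere, Lemma 2.7(a) proves the claim in this case.

*Case 2: $\lambda\equiv c$.* Put $g=\nabla f-cI$ and $R=Dg=Q-cI$. For $x\in S_\lambda$ and small $s$, the point $x+s\nu(x)$ lies in $S$ and has the same vector $\nu$. By continuity of the eigenvalue, it lies in $S_\lambda$. Analyticity along the line yields

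$$g(x+s\nu(x))=g(x),\quad\forall x\in S_\lambda,\ s\in\mathbb R.$$

Differentiation at $x\in S'$ gives $R(x+s\nu)(I+sL)=R(x)$. Taking $s=-1/k$ for each nonzero eigenvalue $k$ of $L$, we obtain $RL=0$. Hence $LR=0$ on $S'$.

For $a\in H$, consider the analytic vector field $Y_a=Ra$. On $S'$ we have $D_{Y_a}\nu=0$ and $\langle D_{Y_a}g,\nu\rangle=\langle R^2a,\nu\rangle=0$. By induction,

$$\langle D_{Y_a}^mg,\nu\rangle=0\quad\text{on }S',\quad\forall m\ge1.$$

Fix $x\in S'$ and put $h=\langle g(\cdot),\nu(x)\rangle$. The integral curve of $Y_a$ from $x$ is analytic, so $h$ is constant on it. For small $a$, let $\Theta(a)$ be the point of this curve at time $1$. Then $h(\Theta(a))=h(x)$, $\Theta(0)=x$ and $D\Theta(0)=R(x)$.

The rank of $R$ is constant on the ball, so $g$ maps a neighborhood of $x$ onto a submanifold of that dimension. The derivative $D(g\circ\Theta)(0)=R(x)^2$ has the same rank. Thus $g\circ\Theta$ covers a neighborhood of $g(x)$ in this submanifold, and $h$ is constant near $x$. By analyticity, $\nabla h=R(\cdot)\nu(x)$ vanishes on $H$. This means that $\nu(x)\in E_c$, and the claim is proved.

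Now let $O\subseteq\partial C$ be nonempty and relatively open. Since $\partial C$ is locally the graph of a convex function, the set $O'$ of points of $O$ with a unique unit normal has positive surface measure. For each $\tau>0$, the nonexpansive map $P_C$ sends $\{d=\tau\}\cap P_C^{-1}(O')$ onto $O'$. By the coarea formula, $P_C^{-1}(O')\setminus C$ has positive Lebesgue measure. It therefore contains a point $x\notin\mathcal N$ for which the claim holds, and we take $y=P_Cx$. □

## 3 Main results

**Theorem 3.1** *Let $H$ be finite dimensional, let $C\subseteq H$ be nonempty, closed and convex, and let $f:H\to\mathbb R$ be convex and analytic. Then (1.3) holds for one $\gamma>0$, equivalently for all $\gamma>0$, if and only if the following is true. After a translation and the subtraction of an affine function, $(C,f)$ is an orthogonal product of pairs $(C_j,f_j)$, each of one of these types:*

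(I) *$C_j$ is a point or the whole space, and $f_j$ is arbitrary;*

(II) *$f_j=\frac c2\|\cdot\|^2$ for some $c\ge0$, and $C_j$ is arbitrary;*

(III) *$(C_j,f_j)$ is a spectral pair.*

*Proof* Independence of $\gamma$ is part of Lemma 2.2. Types (I) and (II) satisfy Lemma 2.2(iii), and type (III) is exact by Lemma 2.5. Conversely, let $(C,f)$ be exact.

First, we reduce to the case $\operatorname{int}C\ne\emptyset$. Translate so that $0\in C$, and let $V$ be the span of $C$. For $y$ in the relative interior of $C$ and $w\in V^\perp$, Lemma 2.2(iii) gives $\nabla f(y+w)-\nabla f(y)\in V^\perp$. By analyticity this holds for all $y\in V$. So $f$ is the sum of a function on $V$ and a function on $V^\perp$. The factor in $V^\perp$ has type (I), and we may assume that $V=H$.

Next, we split the pair. If $f$ has an axial coordinate, apply Lemma 2.9 and let $\mathcal N$ be the null set of points $\Phi(p,s)+z$ with $s$ not regular. Otherwise put $X=\{0\}$ and $\mathcal N=\emptyset$.

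The spaces $E_c$ are mutually orthogonal. They are also orthogonal to $X$: by Lemma 2.9(i), each $e_i(p)$ is an eigenvector of some $Q(x)$ with eigenvalue different from $c$. Hence there is an orthogonal decomposition

$$H=X\oplus E_{c_1}\oplus\dots\oplus E_{c_m}\oplus Z_0,\tag{3.1}$$

in which the $E_{c_j}$ are the nonzero spaces $E_c$. Each summand is invariant under every $Q(x)$, so $f$ is a sum of functions on the summands. On $E_{c_j}$ it is $\frac{c_j}2\|\cdot\|^2$ plus an affine function.

By Lemmas 2.10 and 2.9(iii), the normals at a dense set of boundary points lie in $X\cup E_{c_1}\cup\dots\cup E_{c_m}$. The corresponding supporting half-spaces have intersection $C$. Indeed, let $x\notin C$, and let $y$ be the boundary point on the segment from an interior point to $x$. Take points $y_k\to y$ of the dense set whose normals $\nu_k$ converge to some $\nu$. Then $\nu$ is a unit normal at $y$, so $\langle\nu,x-y\rangle>0$. Hence $\langle\nu_k,x-y_k\rangle>0$ for large $k$.

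It follows that $C=C_X\times C_1\times\dots\times C_m\times Z_0$ with respect to (3.1). The factors in the $E_{c_j}$ have type (II), and the factor in $Z_0$ has type (I). If $C_X=X$, we are done.

Finally, suppose that $C_X\ne X$. By Lemma 2.9(ii), it remains to show that $C_X=\Phi(M\times\mathcal B)$ for a $W$-invariant box $\mathcal B$. Apply Lemma 2.10 to the exact pair $(C_X,f|_X)$, with the nonregular points as the null set. Alternative (a) cannot occur. An axial coordinate of $f|_X$ is also one of $f$, so Lemma 2.9(iii) shows that a dense set of boundary points $y$, with their normals $\nu$, satisfy

$$y=\Phi(p,s)\quad\text{and}\quad\nu=\pm e_i(p)\qquad\text{for some }p,s,i.\tag{3.2}$$

Since $M$ is compact and $\|s\|=\|y\|$, (3.2) extends by passage to the limit to every boundary point with a unique unit normal.

Let $\theta(x)=\operatorname{dist}(x,X\setminus C_X)$. This function is Lipschitz on $X$, concave on $C_X$, and positive exactly on $\operatorname{int}C_X$. Suppose that it is differentiable at a regular interior point $x$, and let $y$ be a nearest boundary point. The ball of radius $\theta(x)$ about $x$ lies in $C_X$. So the unit normal at $y$ is unique, and it equals

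$$\nu=(y-x)/\theta(x)=-\nabla\theta(x).$$

By (3.2), there is a representation $x=\Phi(p,s)$ in which $\nabla\theta(x)$ is one of the $\pm e_i(p)$. By Lemma 2.9(iii), the same is true in every representation of $x$.

The set $\partial C_X$ is null, and $\Phi$ is a local diffeomorphism outside a null set. Hence the locally Lipschitz function $\theta\circ\Phi$ has derivative zero in $p$ almost everywhere. As $M$ is connected,

$$\theta(\Phi(p,s))=\theta_0(s)$$

for a $W$-invariant function $\theta_0$.

The set $\mathcal B^\circ=\{\theta_0>0\}$ is nonempty, open and convex. On it, $\theta_0$ is concave, and its gradient is a signed coordinate vector almost everywhere. So on $\mathcal B^\circ$ it is the minimum $\ell$ of finitely many functions of the form $a\pm s_i$. Since $\theta_0$ vanishes on $\partial\mathcal B^\circ$, the set $\mathcal B^\circ$ is open and closed in the open box $\{\ell>0\}$, and hence equals it.

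Let $\mathcal B$ be its closure. Then $\operatorname{int}C_X=\Phi(M\times\mathcal B^\circ)$, and properness of $\Phi$ gives $C_X=\Phi(M\times\mathcal B)$. □

Call $C$ *indecomposable* if it is not a product with respect to an orthogonal decomposition of $H$ into two nonzero subspaces. In the three corollaries below, $f$ is convex and analytic on $H$.

**Corollary 3.2** *Let $C$ be indecomposable and let $f$ not be isotropic. If $(C,f)$ is exact, then up to a translation and an affine term it is a spectral pair with*

$$\mathcal B=\mathcal I^r,\qquad F(s)=\phi(s_1)+\dots+\phi(s_r).$$

*The group $W$ is either the group of all permutations or the reflection group of type $\mathsf B_r$ or $\mathsf D_r$ (with $r\ge2$ for $\mathsf D_r$). In the last two cases $\mathcal I=-\mathcal I$ and $\phi$ is even.*

*Proof* There is only one factor in Theorem 3.1, and it does not have type (II). An indecomposable factor of type (I) is one dimensional, and hence spectral. So the pair is spectral.

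The reflections among the signed permutations are $s_i\mapsto-s_i$ and $s_i\leftrightarrow\pm s_j$. Join $i$ to $j$ when $W$ contains a reflection of the second kind. This graph is connected by Proposition 2.3(c). After changing signs of the $e_i$ along a spanning tree, $W$ contains all permutations. Any further reflections enlarge it to $\mathsf D_r$ or $\mathsf B_r$. The remaining statements express the invariance of $\mathcal B$ and $F$. □

**Corollary 3.3** *Let $\dim H\ge2$, and let $C$ be compact with nonempty interior. Suppose that $C$ is strictly convex or has a $C^1$ boundary, and that $f$ is not isotropic. Then $(C,f)$ is exact if and only if $C$ is a ball and, up to an affine term, $f$ is radial about its center.*

*Proof* A product of two convex bodies is neither strictly convex nor smooth, so Corollary 3.2 applies. Choose $p$ so that the subspace $\Phi(\{p\}\times\mathbb R^r)$ meets $\operatorname{int}C$. Its intersection with $C$ is a box that inherits strict convexity or smoothness. Hence $r=1$, the hypersurface $M$ is a sphere, and the conclusion follows. The converse is a case of Lemma 2.5. □

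For Euclidean Jordan algebras we follow [17] and use the trace inner product.

**Corollary 3.4** *Let $C$ be an indecomposable closed convex cone that has nonempty interior and contains no line, and let $f$ not be isotropic. Then $(C,f)$ is exact if and only if, up to an isometry and an affine term, $C$ is the cone of squares of a simple Euclidean Jordan algebra and $f(x)=\operatorname{tr}\phi(x)$ for a convex function $\phi$.*

*Proof* In a simple Euclidean Jordan algebra of rank $r$, the elements $p$ with prescribed distinct eigenvalues form a compact isoparametric submanifold. Their Jordan frames $c_1(p),\dots,c_r(p)$ form a parallel normal frame, and $W$ is the permutation group. Lemma 2.5 gives sufficiency.

Conversely, apply Corollary 3.2. Since $C$ is unbounded and contains no line, $\mathcal I$ is a half-line, and so $W$ is the permutation group. By Lemma 2.5 the set $M_{(1,\dots,1)}$ is convex. It lies on a sphere, so it is a single point $u=\sum_ie_i(p)$. After a translation along $u$ and possibly a change of all signs, $\mathcal I=[0,\infty)$. If $r=1$, then $H=\mathbb R$ and we are done.

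For $r\ge2$, a translate of $M$ is a compact, full, irreducible isoparametric submanifold of $u^\perp$, with codimension $r-1$ and reflection group $\mathsf A_{r-1}$. These are classified.

- For $r=2$ it is a round sphere, which corresponds to a spin factor.
- For $r=3$ it is a hypersurface of a sphere with three constant principal curvatures. By Cartan [18], it is a principal orbit in the traceless Hermitian $3\times3$ matrices over $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$.
- For $r\ge4$ the codimension is at least three. By Thorbergsson [19], it is a principal orbit of the isotropy representation of an irreducible symmetric space. For type $\mathsf A_{r-1}$, these are the representations on traceless Hermitian $r\times r$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$.

Thus $H$ can be identified with a simple Euclidean Jordan algebra with unit $u$, in which $M$ is as in the first paragraph.

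The root systems $\{e_i-e_j\}$ and $\{c_i-c_j\}$ coincide, since both consist of the normals of length $\sqrt2$ to the mirrors. Every automorphism of $\mathsf A_{r-1}$ is a permutation or the negative of one. After renumbering, therefore, $e_i-u/r=\pm(c_i-u/r)$ with a common sign. A minus sign is removed by the isometry that fixes $u$ and equals $-I$ on $u^\perp$. Then $\Phi(p,s)=\sum_is_ic_i(p)$ is the Jordan spectral decomposition, which proves the assertion. □

*Remark 3.5* Analyticity cannot be weakened to $C^\infty$. Let $C$ be an ellipsoid that is not a ball. Let $\zeta$ be a smooth convex function that vanishes on $(-\infty,0]$ and is positive elsewhere. Then $f=\zeta(\operatorname{dist}(\cdot,C))$ is smooth, convex and not isotropic, and it satisfies Lemma 2.2(iii). The conclusion of Corollary 3.3 fails for this pair.

## 4 Applications

### 4.1 The intermixed algorithm

Fix $C$, convex functions $f_1,f_2:H\to\mathbb R$, and $\gamma_1,\gamma_2>0$. Fix also $\{\alpha_n\},\{\beta_n\}\subseteq[0,1]$ such that

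(i) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;

(ii) $0<\inf_n\beta_n\le\sup_n\beta_n<1$;

(iii) $\sum_n(|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|)<\infty$.

Call the remaining data of (1.2) *admissible* if, for $i=1,2$:

- $A_i,B_i:C\to H$ are $\eta_i$-inverse strongly monotone with $\gamma_i<2\eta_i$;
- $T_i:C\to C$ is nonexpansive, $g_i:H\to H$ is a contraction, and $a_i,b_i\in(0,1)$;
- $\Omega_i=\operatorname{Fix}(T_i)\cap VI(C,A_i,f_i)\cap VI(C,B_i,f_i)$ is nonempty.

We use two known facts. By [1, Lemma 2.5], admissible data satisfy

$$VI(C,a_iA_i+(1-a_i)B_i,f_i)=VI(C,A_i,f_i)\cap VI(C,B_i,f_i).\tag{4.1}$$

Xu's lemma [20] concerns nonnegative numbers with $d_{n+1}\le(1-\kappa_n)d_n+r_n$, where $\kappa_n\in[0,1]$ and $\sum\kappa_n=\infty$. It states that $d_n\to0$ if $\sum|r_n|<\infty$, or if $r_n=\kappa_nr_n'$ with $\limsup r_n'\le0$.

**Theorem 4.1** *For finite-dimensional $H$, the following are equivalent.*

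(a) *For all admissible data and all $x_1,y_1\in C$, the sequences (1.2) converge to the unique solution of $x^*=P_{\Omega_1}g_1(y^*)$, $y^*=P_{\Omega_2}g_2(x^*)$.*

(b) *$P_CJ_{\gamma_if_i}=J_{\gamma_if_i+\delta_C}$ for $i=1,2$.*

*If $f_1$ and $f_2$ are analytic, these conditions hold exactly when both pairs $(C,f_i)$ have the form described in Theorem 3.1.*

*Proof* Assume (a). Given $u\in H$, take $A_ix=B_ix=(x-u)/\gamma_i$, $T_i=I$ and $g_i=0$. These data are admissible, and $\Omega_i=\{J_{\gamma_if_i+\delta_C}u\}$. The map $K_i$ has the constant value $J_{\gamma_if_i}u$, so the corresponding sequence converges to $P_CJ_{\gamma_if_i}u$. This proves (b).

Assume (b). On $C\times C$ put $K=K_1\times K_2$, $S=S_1\times S_2$ and $g(x,y)=(g_1(y),g_2(x))$, and let $P=P_{C\times C}$. The maps $K$ and $S$ are nonexpansive, and $g$ is a $\sigma$-contraction for some $\sigma<1$. By (b) and (4.1),

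$$\Omega:=\Omega_1\times\Omega_2=\operatorname{Fix}(S)\cap\operatorname{Fix}(PK).$$

This set is closed and convex. Let $\xi^*$ be the unique fixed point of $P_\Omega g$. With $\xi_n=(x_n,y_n)$, the iteration reads

$$\xi_{n+1}=(1-\beta_n)S\xi_n+\beta_nu_n,\qquad u_n=P(\alpha_ng(\xi_n)+(1-\alpha_n)K\xi_n).$$

Since $K\xi^*-\xi^*$ is normal to $C\times C$ at $\xi^*$, we have $\xi^*=P(\alpha_n\xi^*+(1-\alpha_n)K\xi^*)$. Put $\tau_n=(1-\sigma)\alpha_n$ and $\epsilon_n=\langle g(\xi^*)-\xi^*,u_n-\xi^*\rangle$. Firm nonexpansiveness of $P$ gives

$$\|u_n-\xi^*\|^2\le(1-\tau_n)\|\xi_n-\xi^*\|\,\|u_n-\xi^*\|+\alpha_n\epsilon_n.\tag{4.2}$$

By induction, $\|\xi_n-\xi^*\|\le\max\{\|\xi_1-\xi^*\|,\|g(\xi^*)-\xi^*\|/(1-\sigma)\}$. Hence, for some constant $c$,

$$\|\xi_{n+1}-\xi_n\|\le(1-\beta_n\tau_n)\|\xi_n-\xi_{n-1}\|+c(|\alpha_n-\alpha_{n-1}|+|\beta_n-\beta_{n-1}|).$$

Xu's lemma gives $\xi_{n+1}-\xi_n\to0$.

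Every cluster point $(\xi,\beta)$ of $(\xi_n,\beta_n)$ thus satisfies $\xi=(1-\beta)S\xi+\beta PK\xi$ with $0<\beta<1$. Both $S\xi$ and $PK\xi$ lie in the ball of radius $\|\xi-\xi^*\|$ about $\xi^*$. By strict convexity of the ball, both equal $\xi$. So $\xi\in\Omega$, and $u_n\to\xi$ along the same subsequence. It follows that $\limsup\epsilon_n\le0$. Finally, (4.2) yields

$$\|\xi_{n+1}-\xi^*\|^2\le(1-\beta_n\tau_n)\|\xi_n-\xi^*\|^2+2\alpha_n\beta_n\epsilon_n,$$

and Xu's lemma proves (a). The last assertion is Theorem 3.1. □

### 4.2 The constrained convex-minimization problem

The classification also tells us when a constrained problem can be solved by ignoring the constraint and projecting once.

**Theorem 4.2** *Let $f$ be strongly convex and analytic on a finite-dimensional space $H$. Then*

$$\operatorname*{argmin}_{x\in C}\,\{f(x)-\langle b,x\rangle\}=P_C\Bigl(\operatorname*{argmin}_{x\in H}\,\{f(x)-\langle b,x\rangle\}\Bigr),\quad\forall b\in H,$$

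*if and only if $(C,f)$ has the form described in Theorem 3.1.*

*Proof* The map $\nabla f$ is a bijection of $H$. For $b=\nabla f(x)$, the displayed identity is the inclusion in Lemma 2.2(iii). □

## 5 Examples

*Example 5.1* Let $C$ be the unit disc in $\mathbb R^2$, let $f(s,t)=s^2/2$, and let $\gamma=1$. This pair is not exact, by Corollary 3.3. Use the data from the first paragraph of the proof of Theorem 4.1 with $u=(9/5,8/5)$. The unique solution of (1.1) is $x^*=(3/5,4/5)$, because $Ax^*+\nabla f(x^*)=-x^*$. However, (1.2) converges to

$$P_CJ_fu=(9,16)/\sqrt{337}\approx(0.490,0.872).$$

So [1, Theorem 3.1] needs an additional hypothesis such as (1.3).

*Example 5.2* The familiar matrix cases are spectral pairs. For Hermitian matrices, take $C=\{x:aI\preceq x\preceq bI\}$ and $f(x)=\operatorname{tr}\phi(x)$ with $\phi$ convex. Here $W$ is the permutation group. For real rectangular matrices, take the unit ball of the operator norm and $f(x)=\sum_i\phi(\sigma_i(x))$, where the $\sigma_i$ are the singular values and $\phi$ is even and convex. Here $W$ has type $\mathsf B_r$, or $\mathsf D_r$ in the square case.

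*Example 5.3* Let $\Gamma_0,\dots,\Gamma_m$ be symmetric operators on $\mathbb R^{2l}$ with $\Gamma_i\Gamma_j+\Gamma_j\Gamma_i=2\delta_{ij}I$, where $m\ge1$ and $l\ge m+2$. Put $\omega(x)=(\sum_j\langle\Gamma_jx,x\rangle^2)^{1/2}$. We claim that

$$C=\{x:\|x\|^2+\omega(x)\le2\},\qquad f(x)=\tfrac12\bigl(\|x\|^4+\omega(x)^2\bigr)$$

is an exact pair. Note that $f$ is a quartic polynomial.

By [11], the set $M=\{\|p\|=1,\ \omega(p)=1/2\}$ is an isoparametric hypersurface of the unit sphere. For $p\in M$, the operator $\Gamma_p=\omega(p)^{-1}\sum_j\langle\Gamma_jp,p\rangle\Gamma_j$ is a symmetric involution, and $\nabla\omega(p)=2\Gamma_pp$. Let $e_1(p)$ and $e_2(p)$ be the normalizations of $p+\Gamma_pp$ and $p-\Gamma_pp$. They are orthonormal. They are also constant linear combinations of $p$ and the unit normal of $M$ in the sphere, so they form a parallel frame.

Let $\Gamma'$ be a combination of the $\Gamma_j$ whose coefficient vector is orthogonal to that of $\Gamma_p$. Then $\Gamma'$ anticommutes with $\Gamma_p$ and $\langle\Gamma'p,p\rangle=0$, so $\langle\Gamma'e_i,e_j\rangle=0$ for all $i,j$. Consequently

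$$\omega(\Phi(p,s))=|s_1^2-s_2^2|.$$

Thus $W$ consists of signed permutations, and $(C,f)$ is the spectral pair with $\mathcal B=[-1,1]^2$ and $F(s)=s_1^4+s_2^4$.

Infinitely many of these hypersurfaces are inhomogeneous [11]. For them, the set $M$ of points with given spectral values is not an orbit of any group of isometries.

## 6 Conclusion

In finite dimensions, the intermixed method (1.2) solves every admissible problem precisely when projecting the resolvent gives the constrained resolvent. For functions analytic on the whole space, Theorem 3.1 lists all pairs with this property. The interval and the squared norm used in [1] are the simplest members of its two nontrivial families. The classification fails for $C^\infty$ functions. Infinite-dimensional spaces, and barrier functions that are analytic only on a proper open domain, are not covered here.
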